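# Minimal Displacement of Monte Carlo Samples to Quasi-Monte Carlo Points, and Concomitants in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far $n$ independent uniform points in the $d$-dimensional cube must be moved to bring their star discrepancy down to $D/n$. For fixed $d$ and $C(\log n)^{2d+3}\le D\le c\sqrt n$, the least expected mean distance has exact order $n^{-1/d}D^{2/d-1}$ when $d\ge3$, and $\sqrt{\log(n/D^2)/n}$ when $d=2$. A sequential algorithm using $O((\log n)^d)$ operations per point attains this order, and meets the discrepancy bound with probability at least $1-n^{-2}$. The upper bound on the distance extends to every distribution on the cube, with an extra factor $(\log n)^{d-1}$. For smooth models with uniform covariates and suitable $D$, the algorithm gives a concomitants estimate that is asymptotically normal about the true value at rate $\sqrt n$, in every dimension $d\ge2$. For $d\ge5$, the threshold below which no method of moving the covariates can avoid a larger bias is $D=n^{(d-4)/(4d-8)}$.

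2020 *Mathematics Subject Classification: 65C05, 11K38, 60D05*

**Keywords:** Quasi-Monte Carlo, Optimal Matching, Discrepancy, Concomitants of Order Statistics

## 1. Introduction

This article concerns turning a Monte Carlo sample into a Quasi-Monte Carlo point set after the sample has been drawn. Suppose that a simulation produces $n$ independent observations of

$$Y=S(X)+\epsilon, \tag{1.1}$$

where $S$ is known and the covariate $X$ is uniform on $[0,1)^d$, possibly after a transformation. Hesterberg proposed estimating the distribution of $Y$ by moving each $X_t$ to a nearby point $X_t^*$ of a Hammersley set, while keeping its residual. The new points should be evenly spread. They should also be close to the old ones, because the distribution of $\epsilon$ may depend on $X$.

These two aims conflict, and we find the order of the best compromise when the new points may depend on the sample. For $x_1,\ldots,x_n\in[0,1)^d$ let

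$$\operatorname{disc}(x)=\sup_{z\in[0,1]^d}\Big|\#\{t:x_t\in[0,z)\}-n\prod_j z_j\Big|,$$

which is $n$ times the star discrepancy. It is of order $\sqrt n$ for a random sample and $O((\log n)^{d-1})$ for a Hammersley set (Niederreiter 1992). We study

$$\Delta_n(D)=\mathrm E\,\inf\Big\{n^{-1}\sum_{t=1}^n|X_t-x_t|:\ \operatorname{disc}(x)\le D\Big\}. \tag{1.2}$$

Section 2 gives the order of (1.2), an algorithm, and an extension to other distributions. Section 3 returns to the model (1.1). Throughout, $d\ge2$ is fixed, $n\ge2$, and $c$ and $C$ are positive constants depending only on $d$ (and on the model, where there is one).

## 2. Moving a Sample to Quasi-Monte Carlo Points

We treat the uniform distribution first, and then an arbitrary distribution on the cube. Let

$$\rho=\begin{cases}\sqrt{\log(n/D^2)/n},& d=2,\\ n^{-1/d}D^{2/d-1},& d\ge3.\end{cases} \tag{2.1}$$

**Theorem 1**

There are constants $C_0,c_0>0$, depending only on $d$, such that if

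$$C_0(\log n)^{2d+3}\le D\le c_0\sqrt n, \tag{2.2}$$

then $c\rho\le\Delta_n(D)\le C\rho$. The lower bound holds for all $1\le D\le c_0\sqrt n$.

All proofs are in the appendix. To interpret (2.1) for $d\ge3$, consider a cube holding about $D^2$ points. Its side is $(D^2/n)^{1/d}$, and its count is wrong by about the fraction $1/D$. The product of these numbers is $\rho$. The theorem says that boxes of all sizes and shapes can be corrected at once for this price, with no logarithmic loss.

The classical results concern a target fixed in advance. Such a target is at expected mean distance at least $cn^{-1/d}$, because balls of that radius about its points cover at most half the cube. For a regular grid in the plane, the order is $\sqrt{\log n/n}$ (Ajtai, Komlós, and Tusnády 1984). Theorem 1 shows that for $d\ge3$ the moves can be much shorter than the spacing of the points. For example, star discrepancy $n^{-2/3}$ costs a mean distance of only $n^{-1/3-1/(3d)}$.

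The closest recent work is that of Smirnov and Vershynin (2025, 2026), who show that moving a small fraction of a sample can give polylogarithmic discrepancy. Their criterion is the number of points moved, whereas (1.2) measures distance. Dwivedi, Feldheim, Gurel-Gurevich, and Ramdas (2019) and Bansal and Jiang (2024) obtain low discrepancy by discarding points. To our knowledge the order of (1.2) has not been determined before.

### 2.1 A Sequential Algorithm

Like Hesterberg's recursive matching, our algorithm splits cells in two while cycling through the coordinates. It handles one observation at a time, and places each cut slightly off center to correct the errors of earlier observations.

Several ingredients are borrowed. The stretching of cells is that of Ajtai, Komlós, and Tusnády. Feedback from Haar coefficients was used for thinning by Dwivedi et al., and Holden, Peres, and Zhai (2018) showed that sequential matching can have optimal mean length. The sharp rate here comes from confining each Haar coefficient between barriers that narrow over time, with final widths that depend on its shape.

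The univariate Haar function of level $0$ is the constant $1$. One of level $m\ge1$ equals $1$ and $-1$ on the lower and upper halves of a dyadic interval of length $2^{1-m}$, and is zero elsewhere. A product $h(x)=\prod_jh_j(x_j)$ has *shape* $k=(k_1,\ldots,k_d)$, its vector of levels. These products form an orthogonal basis of $L^2$. The supports of those with shape $k$ tile the cube, and have a common volume $v_h=v_k\ge2^{-\sum k_j}$. Let $m(h)=m(k)=\max_jk_j$, and let $j(h)$ be the last coordinate attaining this maximum.

Put $L=\lceil\log_2n\rceil$, and let $\mathcal H$ consist of the $2^{dL}-1$ nonconstant products with $m(h)\le L$. The whole cube is the cell of stage $0$. At stage $r=(m-1)d+j$, where $1\le j\le d$, every cell is halved in coordinate $j$. Assign $h$ to stage $r(h)=(m(h)-1)d+j(h)$. Then $h$ is constant on cells of stage $r(h)$, and takes opposite values on the two halves of each cell of the preceding stage.

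Let $\ell=\lceil d^{-1}\log_2(n/D^2)\rceil$. For the shapes in $\mathcal H$ define

$$b_k=c_1D\Big(2^{-\sum_j|k_j-\ell|/(8d)}+(L+1)^{-d}\Big),\qquad w_{k,t}=\sqrt{b_k^2+v_k(n-t)}, \tag{2.3}$$

where $c_1$ depends only on $d$ and is small enough that $\sum_kb_k\le D/2$. Finally let $M=(d+3)L$, and

$$\psi(y)=\frac{y}{(1-y^2)^2}\qquad\text{for } y^2\le1-1/M.$$

Extend $\psi$ continuously by a constant on each remaining half-line, so that it is odd and $|\psi|\le M^2$.

`Algorithm:`

`Start with counters` $Z_h=0$ `for` $h\in\mathcal H$`. For` $t=1,\ldots,n$`:`

1. `For` $h$ `of shape` $k$ `let` $g_h=100\,\psi(Z_h/w_{k,t-1})/w_{k,t}$`. Let` $p_r=1-\sum_{r(h)\le r}g_hh$ `and` $x=X_t$`.`
2. `For` $r=1,\ldots,dL$`, let` $Q$ `be the cell of stage` $r-1$ `containing` $x$`, and` $1+\theta_r$ `the value of` $p_r/p_{r-1}$ `on its lower half. Cut` $Q$ `at the fraction` $(1+\theta_r)/2$ `of the side being halved. Stretch the two pieces linearly onto the two halves, and replace` $x$ `by its image.`
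3. `Let` $X_t^*=x$`, and add` $h(x)$ `to each` $Z_h$`.`

Only one Haar function of each shape enters the calculation for a given point, and only nonzero counters need be stored. Each point therefore takes $O((\log n)^d)$ arithmetic operations and table look-ups.

**Theorem 2**

Suppose that the $X_t$ are independent and uniform and that (2.2) holds. The algorithm has the following properties.

(a) $\operatorname{disc}(X^*)\le D$ with probability at least $1-n^{-2}$.

(b) $n^{-1}\sum_t\mathrm E|X_t-X_t^*|\le C\rho$. If $d\ge3$, also $n^{-1}\sum_t\mathrm E|X_t-X_t^*|^2\le C\rho^2$.

(c) Each $X_t^*$ is uniform, and for every $f\in L^2$,
$$\mathrm{Var}\Big(n^{-1}\sum_tf(X_t^*)\Big)\le n^{-1}\mathrm{Var}(f(X)).$$
For fixed $f$ the left side is $o(1/n)$ if $D=o(\sqrt n)$.

Thus seeing the whole sample in advance can improve the mean distance by at most a constant factor. We have not optimized the constants or the logarithmic power in (2.2), and do not determine the exact order for smaller $D$.

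### 2.2 General Distributions

For a distribution $\mu$ on the cube, define $\Delta_n(D;\mu)$ as in (1.2), with the $X_t$ drawn from $\mu$ and with discrepancy $\sup_z|\#\{t:x_t\le z\}-n\mu\{x:x\le z\}|$. The uniform distribution is the hardest case, up to logarithms.

**Theorem 3**

For every distribution $\mu$ on $[0,1)^d$ and $C_0(\log n)^{d+1}\le D\le\sqrt n$,

$$\Delta_n(D;\mu)\le C(\log n)^{d-1}\,n^{-1/d}D^{2/d-1}.$$

## 3. Concomitants of Order Statistics

In the model (1.1), the concomitants estimate of $F_Y(a)$ is

$$\hat F_Y(a)=n^{-1}\sum_{t=1}^n1\{S(X_t^*)+\epsilon_t\le a\}. \tag{3.1}$$

Do and Hall (1992) and Hesterberg found its variance for one covariate. For several covariates, fix $a$ and let

$$q(z,x)=P(S(z)+\epsilon\le a\mid X=x),\qquad f(x)=q(x,x),\qquad V(x)=\nabla_xq(z,x)\big|_{z=x}.$$

For a nonconstant Haar product $h$, let $H_h(x)$ be the integral of $h$ in coordinate $j(h)$, from $0$ to $x_{j(h)}$. For $d\ge5$ put $\alpha=(d-4)/(4d-8)$.

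**Theorem 4**

(a) Suppose that $X$ is uniform and $q$ is twice continuously differentiable on $[0,1]^{2d}$. Use the algorithm with $D=o(\sqrt n)$ satisfying (2.2), and if $d\ge5$ suppose that $D/n^\alpha\to\infty$. Then $\sqrt n\,(\hat F_Y(a)-F_Y(a))$ converges in distribution to a normal law with mean zero and variance

$$\int f(1-f)\,dx+\sum_{h\ne1}\frac1{v_h}\Big(\int V_{j(h)}H_h\,dx\Big)^2. \tag{3.2}$$

(b) Let $d\ge5$. There are $d$ models satisfying the assumptions on $X$ and $q$ in (a), with the following property. Suppose that any rule, using only the covariates and independent randomization, gives $\operatorname{disc}(X^*)\le D$ with probability at least $1-n^{-2}$, where $1\le D=o(n^\alpha)$. Then the largest of the $d$ biases of (3.1), multiplied by $\sqrt n$, tends to infinity.

The first term of (3.2) is the variation that remains once $X$ is known. The second is the cost of carrying residuals to new locations, and it vanishes when $\epsilon$ is independent of $X$. In one dimension $\sum_hH_h(x)H_h(y)/v_h=x(1-y)$ for $x<y$, so the expression reduces to Hesterberg's formula (3.4) for a uniform covariate.

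Part (b) applies to every matching with a Hammersley set, including the optimal one. For $d\ge5$ such a set is too regular, and reaching it can create a bias larger than the error of simple Monte Carlo. Since $\alpha<1/4$, the choice $D=n^{1/4}$ satisfies (a) in every dimension.

## Appendix: Proofs of the Theorems

Taking $C_0$ large forces $n$ to be large. Write $Z_{h,t}=\sum_{i\le t}h(X_i^*)$, and let $g_{h,t}$ be the coefficient used at step $t$, with $g_{h,t}=0$ for $h\notin\mathcal H$. Let $\mathrm E_{t-1}$ denote expectation given $X_1,\ldots,X_{t-1}$.

### A.1 Proof of Theorem 2

**One step.** By (2.2) and (2.3),

$$\eta:=\sum_k100M^2/b_k\le CL^{2d+2}/D\le1/(2L). \tag{A.1}$$

Hence $|p_r-1|\le\eta\le1/2$, $|\theta_r|\le1/L$, and $b_k\ge200M^2$.

Let $X_t=x^{(0)},x^{(1)},\ldots,x^{(dL)}=X_t^*$ be the successive positions. Stage $r$ multiplies a density that is constant on $Q$ by $1+\theta_r$ on the lower half and by $1-\theta_r$ on the upper half. These are the values of $p_r/p_{r-1}$. By induction, $x^{(r)}$ has conditional density $p_r$. In particular, for nonconstant $h$,

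$$\mathrm E_{t-1}h(X_t^*)=-v_hg_{h,t},\qquad \mathrm E_{t-1}h(X_t^*)^2\le\tfrac32v_h. \tag{A.2}$$

**The barriers.** Put $y_{h,t}=Z_{h,t}/w_{k,t}$. Let $\tau$ be the first $t$ at which $y_{h,t}^2>1-1/M$ for some $h\in\mathcal H$. For $|y|<1$ let $u=(1-y^2)^{-1}$ and $\Psi(y)=e^u$. Then

$$\Psi'=2yu^2\Psi,\qquad \Psi''=(2u^2+8y^2u^3+4y^2u^4)\Psi\le14u^4\Psi.$$

Work on $\{\tau\ge t\}$. Abbreviate $y=y_{h,t-1}$, $y'=y_{h,t}$, $w=w_{k,t}$, and $\delta=v_k/w^2\le1$. We have

$$y'-y=\delta_1y+h(X_t^*)/w,\qquad 0\le\delta_1=\sqrt{1+\delta}-1\le\delta/2.$$

So $|y'-y|\le2/w$, and (A.2) gives

$$\mathrm E_{t-1}(y'-y)=\delta_1y-100\,\delta yu^2,\qquad \mathrm E_{t-1}(y'-y)^2\le4\delta.$$

Any $\tilde y$ between $y$ and $y'$ satisfies $1-\tilde y^2\ge1/u-5/w>0$. Since $u\le M$ and $w\ge200M^2$, its value of $u$ is at most $u+10u^2/w\le u+1/20$. Therefore $\Psi''(\tilde y)\le20u^4\Psi(y)$, and Taylor's formula yields

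$$\mathrm E_{t-1}\Psi(y')-\Psi(y)\le\delta u^4\Psi(y)(41-200y^2)\le\delta\,(500-\Psi(y)).$$

For the last inequality, note that $41-200y^2\le-1$ if $y^2\ge1/4$. Otherwise $u\le4/3$ and $(41u^4+1)e^u\le500$.

Starting from $\Psi(0)=e$, induction gives $\mathrm E[\Psi(y_{h,t});\tau\ge t]\le500$. By Markov's inequality,

$$P(\tau\le n)\le500\,n\,2^{dL}e^{-M}\le n^{-2}.$$

Before $\tau$ we have $\psi^2\le u^4\le24\Psi$, and always $\psi^2\le M^4$. It follows that

$$\mathrm E\,g_{h,t}^2\le C/w_{k,t}^2. \tag{A.3}$$

**Part (a).** If $\tau>n$, then $|Z_{h,n}|\le b_k$ for all $h\in\mathcal H$. Suppose that the coordinates of $z$ are multiples of $2^{-L}$. The indicator of $[0,z)$ is its volume plus a combination of functions in $\mathcal H$. The coefficients have modulus at most $1$, and at most one of each shape is nonzero. So the error in the count is at most $\sum_kb_k\le D/2$. Rounding a general $z$ up and down adds at most $nd2^{-L}\le d\le D/2$.

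**Part (c).** We use a symmetry of the kind that Owen (1997) used for scrambled nets. Let $T$ exchange, by translation, the two halves of a dyadic interval in one coordinate. It preserves volume, and permutes the Haar products of each shape up to sign. Since $\psi$ is odd, applying $T$ to the past outputs changes the next density from $p_{dL}$ to $p_{dL}\circ T$. Hence

$$(TX_1^*,\ldots,TX_n^*)\ \text{has the same law as}\ (X_1^*,\ldots,X_n^*). \tag{A.4}$$

Given two distinct Haar products, choose a coordinate in which their factors differ. Take the support of the factor of higher level, or of either factor if the levels agree. The corresponding $T$ negates one product and fixes the other.

It follows that $\mathrm Eh(X_t^*)=0$ for all $h\ne1$, so $X_t^*$ is uniform. It also follows that the $Z_{h,n}$ are mutually orthogonal, as are the sums $\sum_tg_{h,t}$. By (A.2) and uniformity,

$$\mathrm EZ_{h,t}^2-\mathrm EZ_{h,t-1}^2=v_h-2v_h\mathrm E[g_{h,t}Z_{h,t-1}]\le v_h.$$

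Writing $f=\int f+\sum_{h\neq1}c_hh$, we obtain

$$\mathrm{Var}\Big(\sum_tf(X_t^*)\Big)=\sum_{h\ne1}c_h^2\,\mathrm EZ_{h,n}^2\le n\sum_{h\ne1}c_h^2v_h=n\mathrm{Var}(f(X)).$$

For fixed $h$ and large $n$ we also have $\mathrm EZ_{h,n}^2\le D^2+1$. Dominated convergence gives the last assertion of (c).

**Part (b).** Let $U$ and $U'$ be the relative positions of the point along the side of $Q$, before and after stage $r=(m-1)d+j$. The stretching rule says that $U-U'=\theta_r\min(U',1-U')$. Thus coordinate $j$ decreases by an amount $\xi_r$ satisfying

$$|\xi_r|\le2^{-m}|\theta_r|,\qquad |\xi_r-\xi_r'|\le2^{-m}\theta_r^2,\quad\text{where }\ \xi'_r=2^{1-m}\theta_r\min(U,1-U). \tag{A.5}$$

The path from $X_t$ to $X_t^*$ has length at most $\Lambda_t=\sum_r2^{-m}|\theta_r|$.

Since $X_t^*\in Q$, we have $|\theta_r|\le2\sum_{r(h)=r}|g_{h,t}h(X_t^*)|$. Functions of one shape have disjoint supports, so (A.2), (A.3), and Minkowski's inequality give

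$$\|\theta_r\|_2\le C\sum_{k:\,m(k)=m}w_{k,t}^{-1}. \tag{A.6}$$

Put $s=n-t+1$. Since $b_k^2\ge v_k$, we have $w_{k,t}^2\ge(b_k^2+v_ks)/2$.

Suppose first that $d\ge3$. Write $e_j=k_j-\ell$ and $e_-=\max(0,-\sum_je_j)$. Using $b^2+vs\ge b^{1/3}(vs)^{5/6}$ and $v_kn\ge2^{-d}D^22^{-\sum e_j}$, we find

$$n^{-1}\sum_tw_{k,t}^{-2}\le C\min\{b_k^{-2},\ b_k^{-1/3}(v_kn)^{-5/6}\}\le CD^{-2}\,2^{\|e\|_1/(4d)-5e_-/6}.$$

Moreover,

$$2\max_je_j+\tfrac56e_-\ge\|e\|_1/(2d).$$

If $\max e_j\ge0$, this follows from $\|e\|_1\le2d\max e_j+e_-$. Otherwise it follows from $\|e\|_1=e_-$ and $\max e_j\ge-e_-/3$. As $m(k)=\ell+\max e_j$, Minkowski's inequality now gives

$$\Big(n^{-1}\sum_t\mathrm E\Lambda_t^2\Big)^{1/2}\le\frac{C2^{-\ell}}D\sum_{e\in\mathbf Z^d}2^{-\|e\|_1/(8d)}\le C\rho. \tag{A.7}$$

Suppose next that $d=2$. From (A.6),

$$2^{-m}\|\theta_r\|_2\le C2^{-m}\sum_{i=0}^m2^{(m+i)/2}s^{-1/2}\le Cs^{-1/2},\qquad\text{so}\qquad\|\Lambda_t\|_2\le CLs^{-1/2}. \tag{A.8}$$

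If $m(k)=m>2\ell$, then $b_k\ge c_1D2^{-m/8}$, so that $2^{-m}\|\theta_r\|_2\le C2^{-m/2}/D$. The squares of these last bounds sum to at most $C/n$. Hence $\sum_r\mathrm E(\xi_r')^2\le C\ell/s$.

The $\xi_r'$ are orthogonal. To see this, flip binary digit $m$ of coordinate $j$ in all of $X_1^*,\ldots,X_{t-1}^*$, and leave $X_t$ alone. By (A.4) the joint law is unchanged. The flip fixes the counters of stages before $r$ and negates those of stage $r$. It therefore fixes $U$ and all earlier $\xi'$, and negates $\xi'_r$.

With (A.5), (A.8), and $|\theta_r|\le1/L$, this gives

$$\|X_t-X_t^*\|_2\le C\sqrt{\ell/s}+\|\Lambda_t\|_2/L\le C\sqrt{\ell/s}.$$

The average over $s=1,\ldots,n$ is at most $C\rho$. ∎

### A.2 Proof of Theorem 1

For the upper bound, use the algorithm, and substitute a Hammersley set if the discrepancy exceeds $D$. The substitution adds at most $\sqrt d\,n^{-2}$ to the expected mean distance.

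For the lower bound we adapt the Lipschitz truncation argument of Ambrosio, Stra, and Trevisan (2019) and Bobkov and Ledoux (2021). Regard the cube as a torus, and let $\nu$ be the empirical measure of the sample minus the uniform measure. Take an integer $R\ge2$ with $R^d\le n$. Let $J_R$ be the product Fejér kernel, the probability density with Fourier coefficients $\prod_j(1-|k_j|/R)^+$.

Let $\phi$ solve $-\nabla^2\phi=J_R*\nu$. Then $\nabla\phi(x)=n^{-1}\sum_t\Gamma(x-X_t)$, where $\Gamma$ has mean zero and Fourier coefficients of length $\hat J_R(k)/(2\pi|k|)$. Summing them gives $\|\Gamma\|_\infty\le CR^{d-1}$. By Parseval's identity,

$$\sigma^2:=\mathrm E\!\int|\nabla\phi|^2=\frac{\|\Gamma\|_2^2}n\asymp\begin{cases}n^{-1}\log R,&d=2,\\ n^{-1}R^{d-2},&d\ge3.\end{cases}$$

By independence, $\mathrm E\int|\nabla\phi|^4\le3\sigma^4+\sigma^2\|\Gamma\|_\infty^2/n^2\le C\sigma^4$.

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $|\nabla\phi|$. We use the standard inequalities (see Hajłasz 1996)

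$$\int\mathcal M^4\le C\int|\nabla\phi|^4,\qquad|\phi(x)-\phi(y)|\le C\operatorname{dist}(x,y)\,(\mathcal M(x)+\mathcal M(y)).$$

They show that the restriction of $\phi$ to $\{\mathcal M\le\lambda\}$ has a $C\lambda$-Lipschitz extension $\phi_\lambda$ to the torus. The two gradients agree almost everywhere on that set, so

$$\int\nabla\phi\cdot\nabla\phi_\lambda\ge\int|\nabla\phi|^2-C\int_{\mathcal M>\lambda}\mathcal M^2\ge\int|\nabla\phi|^2-C\lambda^{-2}\int|\nabla\phi|^4.$$

Take $\lambda$ to be a large constant multiple of $\sigma$, and put $\chi=J_R*\phi_\lambda$. The left side equals $\int\chi\,d\nu$, and so $\mathrm E\int\chi\,d\nu\ge\sigma^2/2$.

The function $\chi$ is $C\sigma$-Lipschitz, and is a trigonometric polynomial of degree less than $R$ in each variable. Bernstein's inequality bounds its mixed derivatives in distinct coordinates by $C\sigma R^{d-1}$. Its Hardy–Krause variation therefore satisfies a bound of the same form. The Koksma–Hlawka inequality bounds integration error by that variation times the star discrepancy (Niederreiter 1992). Thus, whenever $\operatorname{disc}(x)\le D$,

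$$\int\chi\,d\nu\le C\sigma\Big(n^{-1}\sum_t|X_t-x_t|+R^{d-1}D/n\Big).$$

Taking the infimum and then the expectation gives

$$\Delta_n(D)\ge c\sigma-R^{d-1}D/n\ge\sigma\Big(c-C\sqrt{R^dD^2/n}\Big).$$

Choose $R=\lfloor c_2(n/D^2)^{1/d}\rfloor$, with $c_2\le1$ so small that the last factor is at least $c/2$. If $c_0$ is small enough, then $R\ge2$ and $\sigma\asymp\rho$. ∎

### A.3 Proof of Theorem 3

Here we use linear feedback, as in the self-balancing walk of Alweiss, Liu, and Sawhney (2021), with a gain that increases over time.

Represent $\mu$ as the law of $G(U)=(G_1(U_1),\ldots,G_d(U_d))$, where the $G_j$ are its marginal quantile functions and $U$ has uniform marginals. The event $G(U)\le z$ is a lower orthant in $U$, so it suffices to control discrepancy on that scale.

Let $\varphi(u)$ be the vector of indicators of all dyadic boxes with sides at least $2^{-L}$. Then $|\varphi|^2=N:=(L+1)^d$. Put $\bar\varphi=\varphi-\mathrm E\varphi(U)$, and let $\Sigma$ be the covariance matrix of $\varphi(U)$, whose trace is at most $N$. For $z$ on the grid of spacing $2^{-L}$, the box $[0,z)$ is a disjoint union of at most $N$ dyadic boxes. Its indicator is therefore $\langle e_z,\varphi\rangle$, with $|e_z|^2\le N$.

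Let $\kappa=c_3D^2/(NL)$, with $c_3$ small. For $C_0$ large we have $\kappa\ge NL$. Define

$$A_t=(\kappa I+(n-t)\Sigma)^{-1},\qquad W_t=A_t\sum_{i\le t}\bar\varphi(U_i^*),\qquad g_t=\langle W_{t-1},\bar\varphi\rangle.$$

Given the past, draw $U_t^*$ with density $1-g_t$ relative to the law of $U$. Couple $X_t^*=G(U_t^*)$ with a variable $X_t$ of conditional law $\mu$, so as to minimize the expected distance. The $X_t$ are then independent with law $\mu$. If ever $\sup_u|\langle W_t,\bar\varphi(u)\rangle|>1/2$, freeze $W$ and use $g=0$ from then on.

Until that time, $\bar\varphi(U_t^*)$ has conditional mean $-\Sigma W_{t-1}$. Since $A_{t-1}^{-1}-\Sigma=A_t^{-1}$, the process $W$ is a martingale. Its increments have length at most $2\sqrt N/\kappa$ and conditional covariance at most $\frac32A_t\Sigma A_t$. For each eigenvalue $\lambda\le N\le\kappa$ of $\Sigma$ and each integer $s\ge1$,

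$$\sum_{i\ge0}\frac{\lambda}{(\kappa+i\lambda)^2}\le\frac2\kappa,\qquad\sum_{i\ge s}\frac{\lambda^2}{(\kappa+i\lambda)^2}\le\frac2s. \tag{A.9}$$

In particular, $\langle e,W_t\rangle$ has total conditional variance at most $3|e|^2/\kappa$.

By Freedman's (1975) inequality, a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $v$, reaches modulus $x$ with probability at most $2\exp(-x^2/(2v+2bx))$. Apply this to the $O(n^d)$ vectors $e=e_z$ and $e=\bar\varphi(u)$. With probability at least $1-n^{-2}$,

$$|\langle e,W_t\rangle|\le C\sqrt{NL/\kappa}\qquad\text{for all these } e \text{ and all } t.$$

Choose $c_3$ so that $C\sqrt{NL\kappa}\le D/2$, and then $C_0$ so that $C\sqrt{NL/\kappa}\le1/2$. On this event the process is never frozen, and $\sum_t\bar\varphi(U_t^*)=\kappa W_n$. So grid boxes have count error at most $D/2$. Rounding other orthants adds at most $d$, because the marginals are uniform. On the exceptional event, substitute any successful outcome.

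It remains to bound the distance. Two laws $\mu,\mu'$ on the cube can be coupled at expected distance at most

$$C\sum_{m\ge1}2^{-m}\sum_Q|\mu(Q)-\mu'(Q)|,$$

where $Q$ runs over the dyadic cubes of side $2^{-m}$ (Fournier and Guillin 2015). At step $t$ the difference for $Q$ is zero or $\langle W_{t-1},c_Q\rangle$, where $c_Q=\mathrm E[1\{G(U)\in Q\}\bar\varphi(U)]$.

By the Cauchy–Schwarz inequality, $c_Q=\Sigma^{1/2}\zeta$ with $|\zeta|^2\le\mu(Q)$. The second bound in (A.9) then gives $\mathrm E\langle W_{t-1},c_Q\rangle^2\le3\mu(Q)/s$, where $s=n-t+1$. The inner sum is also at most $\|g_t\|_1$, whose mean is at most $\gamma:=\sqrt{3N/\kappa}\le CL^{d+1/2}/D$. Hence

$$\mathrm E|X_t-X_t^*|\le C\sum_{m\ge1}2^{-m}\min\{2^{md/2}s^{-1/2},\gamma\}.$$

This is at most $CLs^{-1/2}$ for $d=2$, and at most $Cs^{-1/d}\gamma^{1-2/d}$ for $d\ge3$. Average over $s$, and use $(d+\frac12)(1-\frac2d)\le d-1$. ∎

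### A.4 Proof of Theorem 4

**Part (a).** For $d\ge5$ we have $\sqrt n\rho^2=(n^\alpha/D)^{2-4/d}$. Using (A.7), or (A.8) when $d=2$, the assumptions give in every dimension

$$\sum_t\mathrm E\Lambda_t^2=o(\sqrt n). \tag{A.10}$$

Let $I_t$ be the indicator in (3.1), and $q_t=q(X_t^*,X_t)$. Split the error into three terms:

$$\sqrt n(\hat F_Y(a)-F_Y(a))=\frac1{\sqrt n}\sum_t(I_t-q_t)+\frac1{\sqrt n}\sum_t\Big(f(X_t^*)-\int f\Big)+\frac1{\sqrt n}\sum_t(q_t-f(X_t^*)). \tag{A.11}$$

Given all the covariates, the $I_t$ are independent Bernoulli variables with means $q_t$. Since $|q_t-f(X_t^*)|\le C\Lambda_t$, Theorem 2(c) and (A.10) show that $n^{-1}\sum q_t(1-q_t)\to\int f(1-f)$ in probability. The conditional characteristic function of the first term therefore converges in probability to that of $N(0,\int f(1-f))$. The second term tends to zero by Theorem 2(c). The third depends only on the covariates, so it suffices to find its limiting law.

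Let $K_j(x)$ be the integral of $V_j$ in coordinate $j$, from $0$ to $x_j$. With $j$ denoting the coordinate moved at stage $r$, put

$$B_t=\sum_r\big(K_j(x^{(r-1)})-K_j(x^{(r)})\big).$$

This is the line integral of $V$ along the path from $X_t^*$ back to $X_t$. Since $V$ is bounded and Lipschitz, $|B_t|\le C\Lambda_t$ and

$$q_t-f(X_t^*)=V(X_t^*)\cdot(X_t-X_t^*)+O(\Lambda_t^2)=B_t+O(\Lambda_t^2).$$

By (A.10), the remainders contribute a negligible amount to (A.11). So does the martingale $\sum_t(B_t-\mathrm E_{t-1}B_t)$, whose variance is $o(n)$.

Write $\beta_h=\int V_{j(h)}H_h$. Because $x^{(r)}$ has conditional density $p_r$, integration by parts gives the exact formula

$$\mathrm E_{t-1}B_t=\sum_r\int K_j\,(p_{r-1}-p_r)=-\sum_{h\in\mathcal H}\beta_hg_{h,t}.$$

By (A.2), $N_h=\sum_t(h(X_t^*)+v_hg_{h,t})$ is a sum of martingale differences, and $\mathrm EN_h^2\le nv_h$. The third term of (A.11) equals

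$$-\frac1{\sqrt n}\sum_{h\in\mathcal H}\frac{\beta_h}{v_h}(N_h-Z_{h,n})+o_P(1). \tag{A.12}$$

The variables $N_h-Z_{h,n}=v_h\sum_tg_{h,t}$ are orthogonal by (A.4), with second moments at most $4nv_h$. Also $|\beta_h|\le C2^{-m(h)}v_h$, so

$$\sum_{h\ne1}\beta_h^2/v_h\le C\sum_k4^{-m(k)}<\infty.$$

We may therefore truncate the sum in (A.12) to a fixed finite set of $h$, with a mean square error that is arbitrarily small uniformly in $n$.

On that set, $Z_{h,n}/\sqrt n\to0$ in probability. The increments of the $N_h$ are bounded, and by (A.1) their conditional covariances tend uniformly to $v_h1\{h=h'\}$. By the martingale central limit theorem, the $N_h/\sqrt n$ converge jointly to independent $N(0,v_h)$ variables. Thus (A.12) converges to $N(0,\sum_h\beta_h^2/v_h)$, which gives the second term of (3.2).

**Part (b).** In model $j$, let $Y$ be standard normal and independent of $X$. Take $S(x)=x_j$, $\epsilon=Y-S(X)$, and $a=-2$. Then $q(z,x)=\Phi(-2+x_j-z_j)$, where the normal distribution function $\Phi$ satisfies $\Phi''\ge c$ on $[-3,-1]$.

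When $\operatorname{disc}(X^*)\le D$, each coordinate of $X^*$ has average within $D/n$ of $1/2$. By Taylor's formula, the sum of the $d$ biases is therefore at least

$$c\,n^{-1}\sum_t\mathrm E|X_t-X_t^*|^2-CD/n-Cn^{-2}.$$

The expected mean distance is at least $\Delta_n(D)-\sqrt d\,n^{-2}$. By Jensen's inequality and Theorem 1, the sum of the biases is at least $c\rho^2-CD/n$ for large $n$. Since $\sqrt n\rho^2\to\infty$ and $D/\sqrt n\to0$, the assertion follows. ∎

## References

Ajtai, M., Komlós, J., and Tusnády, G. (1984) "On Optimal Matchings," *Combinatorica* **4**, 259-264.

Alweiss, R., Liu, Y. P., and Sawhney, M. (2021) "Discrepancy Minimization via a Self-Balancing Walk," *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 14-20.

Ambrosio, L., Stra, F., and Trevisan, D. (2019) "A PDE Approach to a 2-Dimensional Matching Problem," *Probability Theory and Related Fields* **173**, 433-477.

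Bansal, N. and Jiang, H. (2024) "Quasi-Monte Carlo Beyond Hardy-Krause," arXiv:2408.06475.

Bobkov, S. G. and Ledoux, M. (2021) "A Simple Fourier Analytic Proof of the AKT Optimal Matching Theorem," *Annals of Applied Probability* **31**, 2567-2584.

Do, K. and Hall, P. (1992) "Distribution Estimation using Concomitants of Order Statistics, with Application to Monte Carlo Simulation for the Bootstrap," *Journal of the Royal Statistical Society, Series B* **54**, 595-607.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O., and Ramdas, A. (2019) "The Power of Online Thinning in Reducing Discrepancy," *Probability Theory and Related Fields* **174**, 103-131.

Fournier, N. and Guillin, A. (2015) "On the Rate of Convergence in Wasserstein Distance of the Empirical Measure," *Probability Theory and Related Fields* **162**, 707-738.

Freedman, D. A. (1975) "On Tail Probabilities for Martingales," *Annals of Probability* **3**, 100-118.

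Hajłasz, P. (1996) "Sobolev Spaces on an Arbitrary Metric Space," *Potential Analysis* **5**, 403-415.

Hesterberg, T. (undated) "Multivariate Extensions of Nonlinear Control Variates and Concomitants of Order Statistics," manuscript.

Holden, N., Peres, Y., and Zhai, A. (2018) "Gravitational Allocation on the Sphere," *Proceedings of the National Academy of Sciences* **115**, 9666-9671.

Niederreiter, H. (1992) *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM, Philadelphia.

Owen, A. B. (1997) "Monte Carlo Variance of Scrambled Net Quadrature," *SIAM Journal on Numerical Analysis* **34**, 1884-1910.

Smirnov, G. and Vershynin, R. (2025) "Improving Discrepancy by Moving a Few Points," arXiv:2503.04100.

Smirnov, G. and Vershynin, R. (2026) "Random Sets Are Close to Low-Discrepancy Sets," arXiv:2607.12263.
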